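\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xcolor,hyperref}
\usepackage[noabbrev,capitalise,nameinlink]{cleveref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dfn}[1]{\textcolor{blue}{\emph{#1}}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The Range of Minary's Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Minary process of Connor and Defant maintains a memory matrix by averaging over $k$ of its $m$ semantic dimensions at a time. All of its inputs lie in $[0,1]$. We ask how large an entry of the memory can become. The entries are guaranteed to stay in $[-1,1]$ when $k\leq3$, and for no larger $k$. As $k$ and $m/k$ grow, the worst case with $n$ perspectives is asymptotic to $(1-\frac1n)\frac k2(1-e^{-4m/k^2})$, which can have order $\sqrt m$. Our main theorem treats every competency matrix in the regime $m=O(k^2)$. It gives the almost sure upper and lower limits of every entry, up to an error $O((m/k)^{4/5})$, by an explicit formula that does not involve the step size. The proof matches a recursive schedule with an invariant convex set built from a machine scheduling problem. We also show that activating the dimensions in complete rounds lowers the worst case to $(1-\frac1n+o(1))\log m/\log\log m$, and that this is sharp.
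\end{abstract}

\maketitle

\section{Introduction}

Connor and Defant \cite{CD} introduced Minary as a model of a self-maintaining computation. A group of $n$ perspectives evaluates $k$ out of $m$ semantic dimensions at each step. Each perspective records its disagreement with the group in an exponential moving average. These averages form a matrix $\Delta^{(t)}$, which is interpreted as the identity of the system. The external signals cancel from the update, so the environment affects this identity only by deciding which dimensions are evaluated together.

How far can that decision move the identity? One might expect the answer to be a small constant. The competencies lie in $[0,1]$, the raw responses lie in $[-1,1]$, and every update is nonexpansive. The limiting mean found in \cite{CD} is bounded independently of $m$ and $k$.

The expectation is correct for $k=3$, the value used in all the examples of \cite{CD}. The optimal bound there is exactly $1$ (\cref{thm:box}). For larger $k$, the feedback acts as an amplifier. An entry that is repeatedly grouped with very negative entries can become positive and slightly larger than they are. It can then be stored and used to push another entry further in the opposite direction. What limits the process is the space needed for storage.

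\cref{thm:main} solves the resulting extremal problem for every competency matrix when $m=O(k^2)$. Entries can reach order $\sqrt m$, and reducing the step size does not change the leading term. The random process of \cite{CD} comes close to these extremes infinitely often. \cref{thm:rounds} determines how much amplification survives if every dimension must be used once in each round.

\section{Definitions}

\subsection{Schedules}
A \dfn{schedule} is a finite or infinite sequence of $k$-element subsets of $[m]=\{1,\ldots,m\}$. In the \dfn{random schedule}, the subsets are independent and uniform. When $k$ divides $m$, a schedule is \dfn{round-robin} if it is a concatenation of \dfn{rounds}, each of which lists the blocks of a partition of $[m]$. The partition may change from round to round.

\subsection{Range}
The \dfn{range} of a memory entry is the supremum of its absolute value over all schedules and all times, when the memory starts at zero.

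\section{Related Works}

\subsection{Minary}
Connor and Defant \cite{CD} use the theory of iterated random functions \cite{DF} to prove that $\Delta^{(t)}$ converges in distribution, and they compute its limiting mean. They also observe a halo effect, in which expertise in one dimension spreads to the others. Their theorems do not address the extent of the limiting distribution.

\subsection{Products of Projections}
A Minary update is a product of two relaxed projections onto affine subspaces (see \cref{sec:formalism}). Meshulam \cite{Meshulam}, building on Aharoni, Duchet, and Wajnryb \cite{ADW}, proved that orbits of relaxed projections onto finitely many affine subspaces of a Euclidean space are bounded, provided the relaxation parameters lie in a compact subset of $[0,2)$. Recent extensions are due to Bauschke and Tung \cite{BT1,BT2} and to Reem and Censor \cite{RC}. This theory shows that every Minary orbit is bounded, but it does not identify the size of the orbits.

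\subsection{Invariant Sets, Scheduling, and Pebbling}
Bounding a controlled system by an invariant convex set is a standard method \cite{Blanchini}. Our set is modeled on the polyhedron of single-machine scheduling \cite{Queyranne}, and \eqref{eq:busy} below is a form of the mean busy time inequality from that subject \cite{GQSSW}. Our schedules reuse storage as in the pebbling of a tree \cite{PH}. The exponential potential in \cref{sec:rounds} is familiar from balancing games \cite{Spencer}. The question itself resembles agenda control in voting \cite{McKelvey}.

\subsection{The Quantitative Gap}
We know of no earlier estimate of how the range depends on $m$, $k$, or the competencies. The proofs below supply matching upper and lower bounds, and they do not depend on the results just cited.

\section{Mathematical Formalism}\label{sec:formalism}

Fix integers $n\geq2$ and $2\leq k\leq m$, a \dfn{competency matrix} $C\in[0,1]^{n\times m}$, and a \dfn{step size} $\alpha\in(0,2/3)$. Start from $\Delta^{(0)}=0$. When the set $S$ is active, the rule of \cite{CD} replaces $\Delta_{i,j}$, for each $i\in[n]$ and $j\in S$, by
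\[(1-\alpha)\Delta_{i,j}+\frac\alpha k\sum_{l\in S}\left(C_{i,l}-\overline C_{\cdot,l}+\overline\Delta_{\cdot,l}-\Delta_{i,l}\right),\]
where bars denote column averages. The other entries are unchanged. The column averages of $\Delta^{(t)}$ remain zero, so the rows evolve separately.

Fix a perspective $i$, and write $x_j^{(t)}=\Delta^{(t)}_{i,j}$ and $c_j=C_{i,j}-\overline C_{\cdot,j}$. The possible vectors $c$ are exactly those with $\|c\|_\infty\leq1-1/n$. For a fixed schedule, $x^{(t)}$ is linear in $c$. We therefore allow any $c\in[-1,1]^m$; worst-case statements transfer to $\Delta^{(t)}$ with a factor $1-1/n$. Call $c$ \dfn{polarized} if its entries are $\pm1$ and each sign occurs at least $\lfloor m/2\rfloor$ times. We identify the signs $\pm$ with $\pm1$.

The update of a row is the affine map $\Phi^S$ given, for $j\in S$, by
\begin{equation}\label{eq:update}
\Phi^S(x)_j=(1-\alpha)x_j+\alpha d,\qquad d=\frac1k\sum_{l\in S}(c_l-x_l).
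\end{equation}
With $\beta=\alpha(k+1)/k\in(0,1)$, this is equivalent to
\begin{equation}\label{eq:update2}
\Phi^S(x)_j=(1-\beta)x_j+\beta d_j,\qquad
d_j=\frac{kd+x_j}{k+1}=\frac1{k+1}\Bigl(\sum_{l\in S}c_l-\sum_{l\in S\setminus\{j\}}x_l\Bigr).
\end{equation}

Let $\overline c_S$ be the average of $c$ over $S$. The map $\Phi^S$ multiplies the constant part of $(x_l-\overline c_S/2)_{l\in S}$ by $1-2\alpha$ and its mean-zero part by $1-\alpha$. These are the two relaxed projections mentioned above. Since $|1-2\alpha|\leq1-\alpha$, we have
\begin{equation}\label{eq:repeat}
\bigl|(\Phi^S)^R(x)_j\bigr|\leq\tfrac12+3(1-\alpha)^R\left(\|x\|_\infty+1\right)\qquad(j\in S,\ R\geq0).
\end{equation}

\section{A Bound for Any Number of Dimensions}

We begin with the best bound that depends on $k$ alone. Put
\[M_k=\frac{k^2-k+2}{2(k+1)}\leq\frac k2\qquad\text{and}\qquad q=\frac{k-1}{k+1}.\]

\begin{theorem}\label{thm:box}
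Under every schedule, $\|x^{(t)}\|_\infty\leq M_k$ for all $t$. If $c$ is polarized and $c_j=1$, then under the random schedule we almost surely have
\[\limsup_{t\to\infty}x_j^{(t)}\geq M_k-kq^{\lfloor m/(2k)\rfloor}.\]
\end{theorem}

We have $M_2=2/3$, $M_3=1$, and $M_k\geq7/5$ for $k\geq4$. Hence the entries of $\Delta^{(t)}$ stay in $[-1,1]$ for all $m$, $n$, and $C$ if and only if $k\leq3$.

Write $y=x-c/(k+1)$. In these coordinates, \eqref{eq:update2} becomes
\begin{equation}\label{eq:y}
y_j\longmapsto(1-\beta)y_j+\frac\beta{k+1}\sum_{l\in S\setminus\{j\}}\Bigl(\frac k{k+1}c_l-y_l\Bigr).
\end{equation}
The number $Y=\frac{k(k-1)}{2(k+1)}$ satisfies $Y=q(\frac k{k+1}+Y)$. Thus every $\Phi^S$ preserves the box $\mathcal B=\{x:\|y\|_\infty\leq Y\}$. This box contains $x=0$.

For $A\subseteq[m]$, $j\notin A$, and a sign $s$, let $F_s(j,A)$ be the supremum of the numbers $a$ with the following property: some finite schedule of subsets of $A\cup\{j\}$ takes \emph{every} point of $\mathcal B$ to a point with $sy_j\geq a$. We think of $A$ as the available workspace.

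\begin{lemma}\label{lem:rec}
We have $F_s(j,A)\geq-Y$, and $F_s(j,A)\geq-1$ if $|A|\geq k-1$. For distinct $l_1,\ldots,l_{k-1}\in A$, we have
\begin{equation}\label{eq:rec}
F_s(j,A)\geq\frac1{k+1}\sum_{r=1}^{k-1}\Bigl(\frac k{k+1}sc_{l_r}+F_{-s}\bigl(l_r,A\setminus\{l_1,\ldots,l_r\}\bigr)\Bigr).
\end{equation}
Under the random schedule, $\limsup_t sy_j^{(t)}\geq F_s(j,[m]\setminus\{j\})$ almost surely.
\end{lemma}

\begin{proof}
The first two bounds follow from the empty schedule and from \eqref{eq:repeat}. For \eqref{eq:rec}, run nearly optimal schedules for $l_1,\ldots,l_{k-1}$ in that order, with sign $-s$ and the indicated workspaces. The $r$-th schedule does not touch $j,l_1,\ldots,l_{r-1}$. Then activate $\{j,l_1,\ldots,l_{k-1}\}$. By \eqref{eq:y}, the value $sy_j$ moves a fraction $\beta$ of the way to a number that is at least the right side of \eqref{eq:rec}, less an arbitrarily small error. Repeating the whole procedure proves \eqref{eq:rec}. The last assertion holds because every finite schedule almost surely occurs infinitely often in the random schedule.
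\end{proof}

\begin{proof}[Proof of \cref{thm:box}]
The upper bound follows from the invariance of $\mathcal B$, since $M_k=Y+1/(k+1)$. Suppose $c$ takes each of the values $\pm1$ at least $g(k-1)$ times on $A$. Choosing $c_{l_r}=s$ in \eqref{eq:rec} and inducting on $g$ gives $F_s(j,A)\geq Y(1-2q^g)$. Take $A=[m]\setminus\{j\}$ and $g=\lfloor m/(2k)\rfloor$, and use $2Y\leq k$.
\end{proof}

\section{The Range for a Given Competency Matrix}

Let $L=m/k$ and $\theta=4m/k^2$. For $v\in[0,1]$, define
\[w(v)=\max\left\{\int_0^1e^{-\theta\tau}u(\tau)\,d\tau\ :\ 0\leq u\leq1,\ \int_0^1u(\tau)^2\,d\tau\leq v\right\}.\]
The maximum is attained by
\[u_v(\tau)=\min\{1,\kappa e^{-\theta\tau}\},\]
where $\kappa\in[0,e^\theta]$ is determined by $\int_0^1u_v^2=v$. Indeed, for $v>0$, this function maximizes $e^{-\theta\tau}u-u^2/(2\kappa)$ pointwise. Note that $u_v$ increases with $v$, from $u_0\equiv0$ to $u_1\equiv1$. The function $w$ is nondecreasing and concave, and
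\begin{equation}\label{eq:w}
e^{-\theta}\sqrt v\leq w(v)\leq\sqrt v,\qquad w(1)=\frac{1-e^{-\theta}}\theta,\qquad |w(v)-w(v')|\leq\sqrt{|v-v'|}.
\end{equation}

Relabel the dimensions so that $c_1\geq\cdots\geq c_m$, and set
\[\Lambda(c)=L\sum_{p=1}^{m-1}(c_p-c_{p+1})\,w(v_p),\qquad v_p=\frac{2\min\{p,m-p\}}m.\]

\begin{theorem}\label{thm:main}
Fix $\theta_0>0$, and suppose $\theta\leq\theta_0$. Let $c\in[-1,1]^m$ and $j\in[m]$. Under every schedule and at every time,
\[|x_j^{(t)}|\leq\Lambda(c)+O(L^{2/3}).\]
Under the random schedule, we almost surely have
\[\limsup_{t\to\infty}x_j^{(t)}=\Lambda(c)+O(L^{4/5})\qquad\text{and}\qquad\liminf_{t\to\infty}x_j^{(t)}=-\Lambda(c)+O(L^{4/5}).\]
The implied constants depend only on $\theta_0$. In particular, they do not depend on $\alpha$.
\end{theorem}

Throughout this section, implied constants depend only on $\theta_0$; note that $L=O(k)$.

We first prove the upper bound when $c$ is the indicator of a set $E$. The idea is to make the coordinates compete for space in an interval. A coordinate may be large only if it occupies space near the left end. A coordinate in $E$ must either occupy extra space or give up the advantage that its competency provides.

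\begin{lemma}\label{lem:upper}
Suppose $c=\one_E$, where $|E|\leq vm/2$ and $0<v\leq1$. Under every schedule,
\[\|x^{(t)}\|_\infty\leq Lw(v)+15+28e^{2\theta}/v.\]
\end{lemma}

\begin{proof}
By \cref{thm:box}, we may assume $k\geq8$, so that $\beta\leq3/4$.

\smallskip
\noindent\textbf{Step 1: Two height functions.}
Let $u=u_v$ and $\eta=u(1)=\kappa e^{-\theta}$. Since $\eta\geq e^{-\theta}u(\tau)$ for all $\tau$, we have $\eta^2\geq e^{-2\theta}v$. Put
\[\gamma=2/\eta^2,\qquad\rho=1+\gamma,\qquad B=14\rho.\]
For $\tau\in[0,1]$, define
\[\lambda=\frac{e^{\theta\tau}}{\gamma\kappa},\qquad
\psi=\max_{0\leq a\leq1}\Bigl(a-\frac{\gamma\lambda a^2}2\Bigr)=u-\frac{\gamma\lambda u^2}2,\qquad
V_0=\frac k4(\psi-\lambda).\]
The function $\lambda$ increases, $\psi$ decreases, and both equal $\eta/2$ at $\tau=1$. Also $d\psi/d\tau=-\theta\gamma\lambda u^2/2$. Using $k\theta/4=L$, we get
\[\frac{dV_0}{d\tau}=-L\lambda\Bigl(1+\frac{\gamma u^2}2\Bigr)\qquad\text{and}\qquad\frac d{d\tau}\left(e^{-\theta\tau}V_0\right)=-Le^{-\theta\tau}u.\]
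Hence $V_0$ decreases from $Lw(v)$ to $0$.

From now on, regard these as functions of
\[z=m\int_0^\tau\Bigl(1+\frac{\gamma u^2}2\Bigr)\in[0,N],\qquad N=m+\frac{\gamma vm}2\geq m+\gamma|E|.\]
Then $dV_0/dz=-\lambda/k$. Set $V^-=B+V_0$ and $V^+=V^-+\psi/2$. We have $B\leq V^\pm\leq B+k$, $|V^+-V^-|\leq1$, and $0\leq\lambda\leq1$. The monotonicity of $\lambda$ and $\psi$ gives
\begin{equation}\label{eq:slope}
V^\pm(z')\leq V^\pm(z)-\lambda(z)(z'-z)/k\qquad(z'\geq z).
\end{equation}
The definitions of $\psi$ and $V_0$ give, for each sign $s$ and each $a\in[0,1]$,
\begin{equation}\label{eq:bellman}
V^{-s}+\one_{s=+}\,a-\frac\lambda2(1+\gamma a^2)\leq V^s+\frac{2V_0}k.
\end{equation}

\smallskip
\noindent\textbf{Step 2: A convex set.}
An \dfn{allocation} is a family $(f_l,g_l)_{l\in[m]}$ of nonnegative measurable functions on $[0,N]$ such that
\[\int(f_l+g_l)=1,\qquad g_l=0\ \text{ for }l\notin E,\qquad\sum_l(f_l+\rho g_l)\leq1.\]
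We call $f_l+\rho g_l$ the \dfn{load} of $l$. The \dfn{caps} of the allocation are
\[b_l^+=\int V^+(f_l+g_l),\qquad b_l^-=\int V^-(f_l+g_l)-c_l\int f_l.\]
They lie in $[B-1,B+k]$. Let $\mathcal K$ be the union of the boxes $\prod_l[-b_l^-,b_l^+]$ over all allocations. The allocations form a nonempty convex set and the caps are linear, so $\mathcal K$ is convex and contains $0$. Its points satisfy
\[\|x\|_\infty\leq V^+(0)\leq Lw(v)+15+28e^{2\theta}/v.\]
It remains to prove that $\Phi^S(\mathcal K)\subseteq\mathcal K$ for every $S$. Since $\Phi^S$ is affine, it suffices to consider a corner $x$ of one of the boxes.

Choose a sign $s$ with $sd\geq0$, where $d$ is as in \eqref{eq:update}. Split $S$ into the set $T$ of \dfn{targets}, on which $sx_l=b_l^s$, and the set $H$ of \dfn{helpers}, on which $sx_l=-b_l^{-s}$. Write $h=|T|$, $V=V^s$, $\widetilde V=V^{-s}$, and
\[D=\frac1{k+1}\Bigl(\sum_{l\in S}sc_l+\sum_{l\in H}b_l^{-s}\Bigr).\]
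The two expressions for $d_l$ in \eqref{eq:update2} show that
\[-(B-1)\leq-\frac{B+k}{k+1}\leq sd_l\leq D\qquad(l\in S).\]
We will construct a second allocation, equal to the first outside $S$, whose caps satisfy
\begin{equation}\label{eq:goal}
\widehat b_l^{\,s}\geq D\quad(l\in T),\qquad\widehat b_l^{\,s}\geq D-B/2\quad(l\in H).
\end{equation}
Mix the old and new allocations with weights $1-\beta$ and $\beta$. By \eqref{eq:update2}, the box of the mixture contains $\Phi^S(x)$. The only inequality that is not immediate is the one on side $s$ for a helper, and it follows from
\[\beta B/2\leq2(1-\beta)(B-1)\leq(1-\beta)(b_l^++b_l^-).\]

Put
\[\phi=\sum_{l\in S}(f_l+g_l),\qquad\omega=\sum_{l\in S}(f_l+\rho g_l),\qquad\overline V=\frac1k\int V\phi,\]
so that $\omega/\rho\leq\phi\leq\omega\leq1$. It is enough to give each coordinate of $S$ functions of total mass \emph{at most} $1$, with combined load at most $\omega$. Indeed, $N\geq m+\gamma|E|$ leaves enough unused capacity to add the missing mass to the functions $\widehat f_l$, and doing so only raises the caps. Below, any function we do not specify is zero.

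Let $f=\sum_{l\in H}f_l$ and $g=\sum_{l\in H}g_l$. We have
\begin{equation}\label{eq:crude}
(k+1)D\leq2k+\int V(f+g)\leq2k+k\overline V-hB,\qquad\text{so}\qquad D\leq\overline V+2-\frac{hB}k.
\end{equation}
If $h=0$ or $hB\geq3k$, take $\widehat f_l=\phi/k$ for all $l\in S$. The caps on side $s$ are at least $\overline V-1$, and \eqref{eq:goal} holds. We may therefore assume $h\geq1$ and $\rho h\leq k/2$.

\smallskip
\noindent\textbf{Step 3: The leftmost space is high enough.}
Choose $z$ with $\int_0^z\omega=\rho h$, and set
\[U=\frac1{\rho h}\int_0^zV\omega,\qquad X=\int_0^z(V-V(z))\,\omega=\rho h\,(U-V(z))\geq0.\]
We claim that $D\leq U$. The definition of the caps gives
\[(k+1)D\leq h+\int\widetilde V(f+g)+\one_{s=+}\int g=h+(k-h)\widetilde V(z)+I_1+I_2,\]
where $I_1$ and $I_2$ are the integrals of $(\widetilde V-\widetilde V(z))(f+g)+\one_{s=+}\,g$ over $[0,z]$ and $[z,N]$. Since $|V-\widetilde V|\leq1$ and $f+g\leq\omega$, we have $I_1\leq X+3\rho h$.

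To estimate $I_2$, write $k'=\int_z^N(f+g)$ and $ak=\int_z^Ng$. Then $k'\geq k-2\rho h\geq0$ and $a\in[0,1]$. The load constraint implies $z'-z\geq\int_z^{z'}(f+g)+\gamma\int_z^{z'}g$. Integrating against $f+g$ yields
\begin{equation}\label{eq:busy}
\int_z^N(z'-z)(f+g)(z')\,dz'\geq\frac{k'^2+\gamma a^2k^2}2\geq\frac{k^2}2(1+\gamma a^2)-2k\rho h.
\end{equation}
By \eqref{eq:slope},
\[I_2\leq k\Bigl(\one_{s=+}\,a-\frac{\lambda(z)}2(1+\gamma a^2)\Bigr)+2\rho h.\]
Now \eqref{eq:bellman} gives
\[(k+1)D\leq kV(z)+2V_0(z)-h\widetilde V(z)+X+6\rho h.\]
We have $h\widetilde V(z)\geq hB+V_0(z)$, $B\geq6\rho$, and $V_0\leq V$. The right side is therefore at most $(k+1)V(z)+X\leq(k+1)U$. This proves the claim.

\smallskip
\noindent\textbf{Step 4: Reallocation.}
Suppose first that $U\leq D+1$. Give each target $l$ the function $\omega\one_{[0,z]}/(\rho h)$, using it as $\widehat g_l$ if $l\in E$ and as $\widehat f_l$ otherwise. Its cap on side $s$ is $U\geq D$. Give each helper $\widehat f_l=\phi\one_{(z,N]}/k$. The combined load is at most $\omega$, and each helper has $\widehat b_l^{\,s}\geq\overline V-\rho hU/k-1$. Because $\rho h\leq k-h$, we have
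\[\int V(f+g)\leq(k-h)V(z)+X\leq(k-h)U.\]
Thus \eqref{eq:crude} gives $(k+1)(U-1)\leq2k+(k-h)U$, whence $hU\leq4k$. The helpers' caps are at least $D-3-4\rho\geq D-B/2$, as required.

Suppose instead that $U>D+1$. The function $\phi^*=\omega\one_{[0,z]}/\rho$ satisfies $\phi^*\leq\phi$, $\int\phi^*=h$, and $\int V\phi^*=hU$. For $\mu\in[0,1]$, give each target
\[\widehat f_l=\mu\phi^*/h+(1-\mu)\phi/k,\]
and divide the remainder of $\phi$ equally among the helpers as their functions $\widehat f_l$. Take the least $\mu$ for which the targets have $\int V\widehat f_l\geq D+1$. This integral then equals $\max\{\overline V,D+1\}\leq\overline V+3$. Since $h\leq k/2$, the helpers have $\int V\widehat f_l\geq\overline V-3\geq D-5$. Passing from these integrals to caps costs at most $1$, so \eqref{eq:goal} holds again.
\end{proof}

For the lower bound, we read the sum in \eqref{eq:rec} as an expectation over a uniformly random $r$. A coordinate near the end of the list is rarely removed from the workspace. We therefore put the most extreme competencies there, so that they can be used many times.

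\begin{lemma}\label{lem:lower}
For every $j$ and each sign $s$, we have $F_s(j,[m]\setminus\{j\})\geq\Lambda(c)-O(L^{4/5})$.
\end{lemma}

\begin{proof}
Replacing $c$ by $-c$ preserves $\Lambda$, so take $s=+$. We may assume $L$ is large, since $F_+\geq-1$ and $\Lambda(c)\leq2L$. Set
\[\varepsilon=L^{-1/5},\qquad K=\lceil L^{2/5}\rceil,\qquad G=\lfloor(1-\varepsilon)L\rfloor,\qquad\nu=\frac m{2K}.\]
For $a\in[K]$, define the \dfn{classes}
\[E_a^+=\{p\in[m]:(a-1)\nu<p\leq a\nu\},\qquad E_a^-=\{m+1-p:p\in E_a^+\}.\]
These $2K$ sets are disjoint, and each has at least $\nu-2$ elements other than $j$.

Start with the workspace $A=[m]\setminus\{j\}$, and run generations $g=1,\ldots,2G$ with signs $s_g=(-1)^{g-1}$. In generation $g$, let $\tau=\lceil g/2\rceil/G$. Form a list of distinct elements $l_1,\ldots,l_{k-1}$ of $A$, taking $l_r$ from the class $E_a^{s_g}$ for which
\begin{equation}\label{eq:slot}
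u_{(a-1)/K}(\tau)<\frac{k-r}{k-1}\leq u_{a/K}(\tau).
\end{equation}
Choose $r_g\in[k-1]$ uniformly and independently, put $j_g=l_{r_g}$, and delete $l_1,\ldots,l_{r_g}$ from $A$. Stop early if some class has fewer than $2k$ elements left in $A$. The lists can be formed until we stop, and the final workspace has at least $k-1$ elements. Iterating \cref{lem:rec} gives
\begin{equation}\label{eq:unroll}
F_+(j,[m]\setminus\{j\})\geq\frac k{k+1}\,\mathbb E\Bigl[\sum_gq^gs_gc_{j_g}\Bigr]-1,
\end{equation}
where the sum is over the generations performed.

We first show that stopping early is unlikely. The number of elements that generation $g$ deletes from a given class depends only on $g$ and $r_g$. We use this to define it even after stopping. For a fixed class, these numbers are independent and lie in $[0,k]$. Position $r$ is deleted with probability $(k-r)/(k-1)$. Hence the expected number deleted from $E_1^{s_g}\cup\cdots\cup E_a^{s_g}$ in generation $g$ is $\frac k2u_{a/K}(\tau)^2+O(1)$. The functions $u_v$ are monotone and $\int u_v^2=v$. Comparing sums with integrals, we see that the expected total deleted from any one class is
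\[\frac{kG}{2K}+O(k+G)\leq(1-\varepsilon)\nu+O(k).\]
Stopping early requires one of the totals to exceed $\nu-3k$. Each total has variance at most $k\nu$, and $\varepsilon\nu/k\to\infty$. By Bernstein's inequality, the probability of stopping early is at most
\[2K\exp\left(-\Omega(\varepsilon^2\nu/k)\right)=2K\exp\bigl(-\Omega(L^{1/5})\bigr)=O(1/L).\]

Next we estimate the sum in \eqref{eq:unroll}. Let $a_g$ be the class index that \eqref{eq:slot} assigns to $r_g$. Then $\mathbb P(a_g\leq a)=u_{a/K}(\tau)+O(1/k)$. Bound $s_gc_{j_g}$ below by the minimum of $s_gc$ on $E_{a_g}^{s_g}$. At a total cost of $O(1)$, we may then ignore early stopping, drop the factor $k/(k+1)$, and replace $q^{2h-1}$ by $q^{2h}$ for each $h\in[G]$. The two minima belonging to the index $a$ add up to
\[\delta_a=c_{\lfloor a\nu\rfloor}-c_{m+1-\lfloor a\nu\rfloor}.\]
Put $\delta_{K+1}=0$, so that $2\geq\delta_1\geq\cdots\geq\delta_{K+1}$. Since $\log q=-2/k+O(k^{-3})$ and $4/k\leq\theta/G$, we have $q^{2h}\geq e^{-\theta h/G}-O(k^{-2})$. Summation by parts now gives
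\begin{align*}
F_+(j,[m]\setminus\{j\})&\geq\sum_{a=1}^K(\delta_a-\delta_{a+1})\sum_{h=1}^Ge^{-\theta h/G}u_{a/K}(h/G)-O(1)\\
&\geq G\sum_{a=1}^K(\delta_a-\delta_{a+1})\,w(a/K)-O(1)\\
&=G\sum_{p=1}^{m-1}(c_p-c_{p+1})\,w(a(p)/K)-O(1),
\end{align*}
where $a(p)$ is the largest $a\in\{0,\ldots,K\}$ with $\lfloor a\nu\rfloor\leq\min\{p,m-p\}$. We have $a(p)/K\geq v_p-1/K$. By \eqref{eq:w}, the last expression is at least $\Lambda(c)-O(\varepsilon L+L/\sqrt K)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
Fix a schedule, and decompose
\[c=c_m\one_{[m]}+\sum_{p=1}^{m-1}(c_p-c_{p+1})\one_{[p]}.\]
By \eqref{eq:update2}, the orbit driven by $\one_{[m]}$ stays in $[0,1]^m$. For each $p$, apply \cref{lem:upper} to the smaller of $[p]$ and its complement, with $v=\max\{v_p,L^{-2/3}\}$. By linearity and \eqref{eq:w}, the orbit driven by $\one_{[p]}$ is bounded by $Lw(v_p)+O(L^{2/3})$. The coefficients $c_p-c_{p+1}$ are nonnegative and sum to at most $2$, so the upper bound follows. The almost sure statements then follow from \cref{lem:rec,lem:lower}, because $|x_j-y_j|\leq1$.
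\end{proof}

The same estimates describe the extremes of $x_j$ on the support of the stationary law. The upper bound passes to the limit. For the lower bound, a single finite schedule works from every point of $\mathcal B$ and has positive probability.

\section{Round-Robin Schedules}\label{sec:rounds}

The schedules above leave some dimensions inactive for very long times. Forbidding this reduces the amplification considerably, but does not remove it. Let $\ell=\log m/\log\log m$.

\begin{theorem}\label{thm:rounds}
Fix $\alpha$, and let $m\to\infty$. Uniformly over divisors $k\geq2$ of $m$, vectors $c\in[-1,1]^m$, round-robin schedules, and times $t$, we have
\[\|x^{(t)}\|_\infty\leq(1+o(1))\ell.\]
If $\log m\leq k\leq m^{o(1)}$ and $c$ is polarized, some round-robin schedule reaches $\|x^{(t)}\|_\infty\geq(1-o(1))\ell$.
\end{theorem}

\begin{proof}
Let $B=\ell/\log\log m$ and $\lambda=\log B$. Consider the update of one block $S$. Let $Z$ and $Z'$ be the averages of $e^{\lambda|x_l|}$ over $S$ before and after the update. By symmetry, assume $d\geq0$ in \eqref{eq:update}. Let $p$ be the fraction of $l\in S$ with $x_l\geq B$. The average of $|x_l|$ over $S$ is at least $d-1+pB$. Jensen's inequality gives
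\[e^{\lambda d}\leq Ze^{\lambda-\lambda pB},\qquad\text{and hence}\qquad pe^{\lambda d}\leq Z/\lambda.\]

By H\"older's inequality, the coordinates with $x_l\geq B$ contribute at most $Z^{1-\alpha}(pe^{\lambda d})^\alpha\leq\lambda^{-\alpha}Z$ to $Z'$. The new value of any other coordinate lies between $-(1-\alpha)|x_l|$ and $B+\alpha d$. These coordinates contribute at most $Z^{1-\alpha}+e^{\lambda(B+1)}Z^\alpha$. With $\sigma=\max\{\alpha,1-\alpha\}$ and $m$ large, we obtain
\[Z'\leq Z/2+2e^{\lambda(B+1)}Z^\sigma.\]
By concavity, the same inequality relates the averages over $[m]$ before and after a round. Starting from $1$, these averages never exceed $(4e^{\lambda(B+1)})^{1/(1-\sigma)}$. At the end of each round, therefore,
\[\|x\|_\infty\leq\frac{\log m}\lambda+O_\alpha(B)=(1+o(1))\ell.\]
Each coordinate changes only once per round, so the bound holds at all times.

For the lower bound, put $J=\lfloor\log m\rfloor$ and $R=\lceil\alpha^{-1}\log\log m\rceil$, so that $(1-\alpha)^R\leq1/J$. We prescribe some of the blocks in each round and partition the remaining coordinates arbitrarily. By the first part, all entries stay in $[-2\ell,2\ell]$.

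Given a $k$-set $T$, a sign $s$, and a round $t\geq(g+1)R$, we construct a \dfn{program of depth $g$} that ensures $sx_l\geq a_g$ for all $l\in T$ at the end of round $t$. For $g=0$, use $T$ as a block in the last $R$ rounds. By \eqref{eq:repeat}, we may take $a_0=-1$.

For $g\geq1$, split $T$ into $J$ groups of size at most $2k/J$. For each group and each of the last $R$ rounds, reserve a $k$-set $T'$ on which $c=s$, disjoint from all other sets in the construction. Run a program of depth $g-1$ and sign $-s$ on $T'$, ending in the preceding round. Then complete the group to a block using members of $T'$. The prescriptions never conflict, because the reserved sets are disjoint. As long as $g=O(\ell)$, each such block has $sd\geq1+a_{g-1}-O(\ell/J)$. After $R$ rounds, we may take
\[a_g=a_{g-1}+1-O(\ell/J).\]

A program of depth $g$ reserves at most $2(JR)^g$ sets. Enough coordinates of each sign are available if $(JR)^g\leq m/(8k)$. The largest such $g$ is $(1-o(1))\ell$, and $\ell/J\to0$, so $a_g=(1-o(1))\ell$.
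\end{proof}

\section{Worked Examples}

\subsection{The Contrarian}
Suppose one perspective has competency $1$ on half of the dimensions and $0$ on the rest, while all other perspectives have the opposite profile. Its vector $c$ is $1-1/n$ times a polarized vector. Up to $O(1)$ when $m$ is odd,
\[\Lambda(c)=\Bigl(1-\frac1n\Bigr)\frac k2\left(1-e^{-4m/k^2}\right).\]
No competency matrix gives more, since $\Lambda(c)\leq(c_1-c_m)Lw(1)$. This expression is asymptotic to the worst-case range whenever $\min\{k,m/k\}\to\infty$. Indeed, \cref{thm:main} applies along subsequences where $m/k^2$ is bounded, and \cref{thm:box} applies where $m/k^2\to\infty$.

We can also maximize over $k$. \cref{thm:box} rules out $k<\sqrt m$, and \cref{thm:main} covers the other values. The largest range possible with $m$ dimensions is
\[\Bigl(1-\frac1n\Bigr)\sqrt m\,\max_{\theta>0}\frac{1-e^{-\theta}}{\sqrt\theta}+O(m^{2/5}).\]
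The maximum is $0.638\ldots$, and it corresponds to $k\approx1.78\sqrt m$.

\subsection{The Reversed Halo}
Suppose all competencies equal $1/2$, except that one perspective has competency $1/2+\delta$ on $p\leq m/2$ dimensions, where $0<\delta\leq1/2$. Put $\delta'=(1-1/n)\delta$. On a dimension outside its expertise, the formula of \cite{CD} gives this perspective a limiting mean between $0$ and $\delta'p/(2m)$. This is the halo effect.

Now let $m/k\to\infty$ and $m/k^2\to0$, with $p/m$ bounded away from $0$. By \cref{thm:main} and \eqref{eq:w}, the upper and lower limits of the same entry are almost surely
\[\pm(1+o(1))\,\delta'\,\frac{\sqrt{2pm}}k.\]
Thus the schedule can magnify the halo by an unbounded factor, and it can produce a negative halo of the same size.

\section{Limitations}

\cref{thm:main} is informative only when $\Lambda(c)$ is large compared with $L^{4/5}$. It does not give the leading term for an expert in a single dimension, and we do not claim that the error exponents are optimal. When $m/k^2\to\infty$, we determine the worst case over $C$ but not the range for each individual $C$. Finally, our extremal schedules are very long. We do not estimate how long the random process takes to approach its extremes, and the results do not predict large entries in a short simulation.

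\section{Conclusion}

Minary's memory ignores the values of its signals, but it can be very sensitive to how dimensions are grouped. With at most three active dimensions, it always stays in $[-1,1]$. With more, its range can grow to order $\sqrt m$, and for $m=O(k^2)$ the leading term is an explicit function of the sorted competency deviations. A smaller step size leaves that term unchanged, whereas a round-robin rule reduces the worst case to order $\log m/\log\log m$.

\begin{thebibliography}{99}

\bibitem{ADW} R. Aharoni, P. Duchet, and B. Wajnryb, Successive projections on hyperplanes. \emph{J. Math. Anal. Appl.} \textbf{103} (1984), 134--138.

\bibitem{BT1} H. H. Bauschke and T. T. Tung, On a result by Meshulam. arXiv:2506.22553.

\bibitem{BT2} H. H. Bauschke and T. T. Tung, Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544.

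\bibitem{Blanchini} F. Blanchini, Set invariance in control. \emph{Automatica} \textbf{35} (1999), 1747--1767.

\bibitem{CD} D. Connor and C. Defant, The Minary primitive of computational autopoiesis. arXiv:2601.04501.

\bibitem{DF} P. Diaconis and D. Freedman, Iterated random functions. \emph{SIAM Rev.} \textbf{41} (1999), 45--76.

\bibitem{GQSSW} M. X. Goemans, M. Queyranne, A. S. Schulz, M. Skutella, and Y. Wang, Single machine scheduling with release dates. \emph{SIAM J. Discrete Math.} \textbf{15} (2002), 165--192.

\bibitem{McKelvey} R. D. McKelvey, Intransitivities in multidimensional voting models and some implications for agenda control. \emph{J. Econom. Theory} \textbf{12} (1976), 472--482.

\bibitem{Meshulam} R. Meshulam, On products of projections. \emph{Discrete Math.} \textbf{154} (1996), 307--310.

\bibitem{PH} M. S. Paterson and C. E. Hewitt, Comparative schematology. In \emph{Record of the Project MAC Conference on Concurrent Systems and Parallel Computation}, ACM, 1970, 119--127.

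\bibitem{Queyranne} M. Queyranne, Structure of a simple scheduling polyhedron. \emph{Math. Program.} \textbf{58} (1993), 263--285.

\bibitem{RC} D. Reem and Y. Censor, On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging. arXiv:2607.25797.

\bibitem{Spencer} J. Spencer, Balancing games. \emph{J. Combin. Theory Ser. B} \textbf{23} (1977), 68--74.

\end{thebibliography}

\end{document}
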